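\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{assm}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mb}{\mathbf}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\T}{\mathrm{T}}

\begin{document}

\title{Lattice Hardness of Data Detection and Signal Estimation\\ with a Fixed Singular Input Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate message passing stalls on many underdetermined linear systems that exhaustive search can solve, which raises the question of whether every efficient algorithm fails on them. We prove such a failure for systems with an i.i.d.\ Gaussian matrix and no measurement noise, in which the prior, the input-noise distribution, and the system ratio all stay fixed as the dimension grows. Our lower bounds concern an explicit family of singular distributions, and they assume that continuous learning with errors is hard for polynomial-size circuits. For massive MIMO with $N$ users and $M$ antennas, and for any $\beta_0>1$, we construct bounded additive input noise of arbitrarily small power under which QPSK can be detected without error at every ratio $\beta=N/M<\beta_0$. Yet for every $\beta>1$, each efficient detector makes $N^{1-o(1)}$ symbol errors. For compressive sensing, we give priors of arbitrarily small information dimension $d$ that can be recovered exactly at every measurement rate above $d$, but not efficiently from $N-N^{\epsilon}$ measurements. In both cases the exact recovery threshold $\beta=1$ given by state evolution is the threshold for all efficient algorithms. Our lower bounds on the error rate and on the mean-squared error tend to zero with $N$; we do not prove a constant error floor.
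\end{abstract}

\section{Introduction}\label{sec:intro}

We study the linear system with input noise of Ghods, Jeon, Maleki, and Studer~\cite{GJMS}. An input signal $\mb s\in\F^N$, where $\F$ is $\R$ or $\C$, is corrupted by independent input noise $\mb e$. The receiver knows $\bH\in\F^{M\times N}$ and observes
\begin{align}\label{eq:model}
\mb y=\bH\mb x+\mb n,\qquad \mb x=\mb s+\mb e .
\end{align}
The entries of $\bH$ are i.i.d.\ $\mathcal N(0,1/M)$ or $\mathcal{CN}(0,1/M)$. We set $\mb n=\mb 0$ throughout. This is the strongest setting for a lower bound, since a receiver can add Gaussian measurement noise itself.

\begin{defi}
The \emph{system ratio} is $\beta=N/M$. A \emph{fixed system} is a sequence of models \eqref{eq:model} with $N\to\infty$ in which $\mb s$ and $\mb e$ have i.i.d.\ entries, and neither their distributions nor $\beta$ depend on $N$.
\end{defi}

\begin{defi}
An algorithm is \emph{efficient} if it is a family of randomized Boolean circuits of size polynomial in $N$ that read polynomially many leading binary digits of each real input. \emph{Efficient exact recovery} is possible if, for every polynomial $P$, some efficient algorithm achieves $\|\hat{\mb x}-\mb x\|\le 2^{-P(N)}$ with probability tending to one.
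\end{defi}

Fixed systems are the setting of state evolution for approximate message passing (AMP)~\cite{DMM,BM}. Reference~\cite{GJMS} introduces AMP with input noise (AMPI) and establishes its optimality within the AMP framework when state evolution has a unique fixed point. It also shows that a continuous, bounded density of the entries of $\mb x$ forces the exact recovery threshold (ERT) of AMPI down to $\beta^{\max}=1$, however weak the input noise is \cite[Lem.~4]{GJMS}.

For such densities, no method can recover $\mb x$ from $M<N$ equations. Singular distributions are different: the ERT can equal one although $\mb y$ determines $\mb x$ at much larger ratios. We ask whether the ERT is then a limit of AMPI alone or of every efficient algorithm.

\subsection{Two Application Examples}

The lower bounds below assume the hardness of continuous learning with errors (CLWE), a problem to which worst-case lattice problems reduce~\cite{BRST}.

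\subsubsection{Massive MIMO Data Detection}
Without input or measurement noise, lattice reduction detects all $N$ QPSK symbols in polynomial time from a single receive antenna~\cite{GKZ}. We give a fixed singular input noise, with arbitrarily small error-vector magnitude (EVM), under which efficient error-free detection requires $\beta\le1$. The individually optimal (IO) detector remains error-free up to any prescribed ratio.

\subsubsection{Compressive Sensing Signal Recovery}
For broad classes of priors, an unrestricted decoder needs a measurement rate $M/N$ equal to the R\'enyi information dimension~\cite{WV10,WV12}. Spatially coupled matrices allow AMP to reach vanishing mean-squared error (MSE) at any larger rate~\cite{KMSSZ,DJM}. For i.i.d.\ Gaussian matrices, we give singular priors of arbitrarily small information dimension whose efficient exact recovery requires rate one.

\subsection{Contributions}

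Our main result, Theorem~\ref{thm:main}, concerns random variables whose digits in a factorial number system use only part of their range. Under the CLWE assumption, no efficient algorithm that sees such variables through an underdetermined Gaussian system can tell their fine digits from nearly uniform noise. Theorems~\ref{thm:mimo} and~\ref{thm:cs} derive the two applications. To our knowledge, these are the first gaps between efficient and unrestricted recovery for fixed systems \eqref{eq:model} that rest on a standard hardness assumption.

Two obstacles have to be overcome. Lattice reductions need an alphabet that grows with the dimension, while our distribution is fixed. They also need Gaussian noise, while our system contains none. We address the first by letting the alphabet grow with the position of the digit. For the second, we show that each digit can be replaced by a Gaussian one as soon as the next finer digit has been replaced. This induction starts beyond the precision that the algorithm reads and proceeds toward the coarse digits.

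\subsection{Related Results}

The Bayes-optimal MSE of fixed systems with measurement noise is derived in~\cite{RP,BMDK}, and it can be smaller than the MSE of AMP. Optimality of AMP is known within restricted classes, such as first-order methods~\cite{CMW} and, for spiked matrices, low-degree polynomials~\cite{FJSW}. Wu and Verd\'u~\cite{WV11} showed that the normalized minimum MSE of a singular distribution can oscillate as the noise vanishes. This effect is what separates the ERT from the information dimension in our construction.

Dean and Goldsmith~\cite{DG} proposed a reduction from lattice problems to MIMO decoding with growing constellations; see~\cite{Li} for a recent examination of that claim. On the algorithmic side, \cite{Pap} reaches the maximum-likelihood threshold in polynomial time for square systems with binary inputs. Gupte, Vafa, and Vaikuntanathan~\cite{GVV24} obtain lattice hardness for sparse regression, either with ill-conditioned designs or in a regime with many solutions. Diakonikolas \emph{et al.}~\cite{DGKLP} use discrete Gaussian noise to prove statistical-query lower bounds for regression.

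Our step for a single digit, Lemma~\ref{lem:digit}, is built from known tools: Peikert's Gaussian convolution argument~\cite{Pei} and the sampler of~\cite{GPV}. A related decomposition of Gaussian noise appears in~\cite{BD}. The translation used in Section~\ref{sec:mimo} follows Kakutani's mechanism for mutually singular product measures~\cite{Kak}.

\subsection{Notation}

We put $\kappa=1$ for $\F=\R$ and $\kappa=2$ for $\F=\C$. A vector in $\F^N$ has $N$ \emph{entries} and $\kappa N$ \emph{real coordinates}. Covariances and transposes refer to real coordinates, and a standard normal vector has i.i.d.\ $\mathcal N(0,1)$ real coordinates. The distribution $\mathcal D_\tau$ on $\Z$ has mass proportional to $\exp(-z^2/(2\tau^2))$. Total variation is abbreviated TV, \emph{negligible} means $N^{-\omega(1)}$, and \emph{w.h.p.} means with probability tending to one. The advantage of a test is the absolute difference of its acceptance probabilities under two distributions. Logarithms are natural unless indicated otherwise.

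\subsection{Paper Outline}

Section~\ref{sec:noise} defines the distributions and analyzes AMPI and exhaustive search. Section~\ref{sec:main} states the assumptions and the main theorem. Sections~\ref{sec:mimo} and~\ref{sec:cs} treat the applications, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Input Noise with Missing Digits}\label{sec:noise}

\subsection{The Distribution}

Fix integers $b\ge16$ and $a\ge b+2$. For $j\ge2$, let
\[
q_j=j^b,\qquad \Delta_j=(j!)^{-a},\qquad w_j=q_j\Delta_j .
\]
These are the alphabet size, the spacing, and the width of level $j$.

\begin{defi}
Let $Z_2,Z_3,\dots$ be independent, with $Z_j$ uniform on $\{0,\dots,q_j-1\}$. We denote by $\mu$ the distribution of
\begin{align}\label{eq:U}
U=\sum_{j\ge2}Z_j\Delta_j ,
\end{align}
and we write $U=U_{<J}+U_{\ge J}$ for the split of this sum at level $J$.
\end{defi}

For $a=b$, formula \eqref{eq:U} would give the uniform distribution on $[0,1]$. In our case digit $j$ uses only $j^b$ of its $j^a$ possible values. Since $w_{j+1}\le\Delta_j/9$ and $w_{j+1}\le2^{-16}w_j$, we have
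\begin{align}\label{eq:tail}
\sum_{i>j}w_i\le\Delta_j/8,\qquad j\ge2 .
\end{align}

\subsection{Analysis of AMPI via State Evolution}

Let $\Psi(\sigma^2)$ be the minimum MSE for estimating an entry $X$ of $\mb x$ in Gaussian noise of variance $\sigma^2$. Without measurement noise, the state evolution recursion and the ERT of~\cite{GJMS} are
\[
\sigma_{t+1}^2=\beta\Psi(\sigma_t^2),\quad \sigma_1^2=\beta\operatorname{Var}[X],
\qquad\text{and}\qquad
\beta^{\max}=\inf_{\sigma>0}\frac{\sigma^2}{\Psi(\sigma^2)} .
\]
The information dimension of a real variable $X$ is the limit, as $\Delta\to0$, of the entropy of $\lfloor X/\Delta\rfloor$ divided by $\log(1/\Delta)$. The next lemma is proved in Appendix~\ref{app:ert}.

\begin{lem}\label{lem:ert}
For $0<\rho\le1$, the distribution $(1-\rho)\delta_0+\rho\mu$ has information dimension $\rho b/a$. If the real coordinates of $\mb x$ are i.i.d.\ copies of $S+\eta U$, where $\eta>0$ and $S$ is bounded and independent of $U$, then $\beta^{\max}=1$, and $\inf_t\sigma_t>0$ for every $\beta>1$.
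\end{lem}

\subsection{Recovery by Exhaustive Search}

A standard covering argument, given in Appendix~\ref{app:search}, shows that an unrestricted receiver does better.

\begin{lem}\label{lem:search}
Fix $\beta$ and $d'$ with $\beta d'<1$. Let $\mb x$ be independent of $\bH$, and let $\mathcal X_K\subset\F^N$, $K\ge2$, be deterministic sets with $|\mathcal X_K|\le16^N\Delta_K^{-\kappa d'N}$. Suppose that all entries of $\mb x$ and of the points of $\mathcal X_K$ are bounded by a constant. Then there is a constant $C$ with the following property. For every $P\ge\log_2N$, there is an estimator that uses the entries of $(\bH,\mb y)$ only to accuracy $2^{-CP}$ and satisfies
\[
\Prob\big(\|\hat{\mb x}-\mb x\|>2^{-P}\big)\le e^{-\Omega(N)}+\sup_K\Prob\big(\operatorname{dist}(\mb x,\mathcal X_K)>\sqrt N\Delta_K\big).
\]
\end{lem}

This estimator reads only $O(P)$ digits of each input. The gaps proved below are therefore not caused by the limited number of digits that an efficient algorithm can read.

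\section{Limits of Efficient Algorithms}\label{sec:main}

\subsection{Hardness Assumptions}

\begin{defi}[\cite{BRST}]
Let $\bm\xi$ be uniform on the sphere of radius $\sqrt k$ in $\R^k$. The samples of $\mathrm{CLWE}(k,\sigma)$ are the pairs $(\mb g_i,\phi_i)$ with
\[
\mb g_i\sim\mathcal N(\mb 0,\mb I_k),\qquad \phi_i=\langle\mb g_i,\bm\xi\rangle+\sigma\varepsilon_i \bmod 1,\qquad \varepsilon_i\sim\mathcal N(0,1),
\]
where $\bm\xi$ and all $\mb g_i$, $\varepsilon_i$ are independent. In \emph{null samples}, the $\phi_i$ are instead uniform on $[0,1)$ and independent of everything else.
\end{defi}

\begin{assm}\label{a:poly}
For every $A>0$ and all sufficiently large $k$, no circuit of size $k^A$ distinguishes $\mathrm{CLWE}(k,k^{-A})$ samples from null samples with advantage greater than $k^{-A}$.
\end{assm}

Bruna, Regev, Song, and Tang \cite[Thm.~1.1]{BRST} show that an efficient algorithm for CLWE yields an efficient quantum algorithm that approximates worst-case lattice problems within polynomial factors. Their theorem requires inverse-polynomial noise and a frequency $\gamma\ge2\sqrt k$. Our samples have $\gamma=\sqrt{2\pi k}$ in their normalization. A classical reduction from ordinary learning with errors is given in~\cite{GVV22}.

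Assumption~\ref{a:poly} suffices for all our threshold results. The error bounds become stronger under a subexponential assumption of the type used in~\cite{Tie}.

\begin{assm}\label{a:sub}
There is $\alpha\in(0,1)$ such that, for every $A>0$ and all sufficiently large $k$, no circuit of size $2^{k^\alpha}$ distinguishes $\mathrm{CLWE}(k,k^{-A})$ samples from null samples with advantage greater than $2^{-k^\alpha}$.
\end{assm}

\subsection{Replacing a Single Digit}

In the presence of weak Gaussian input noise, an underdetermined system hides whether a wide Gaussian input is discrete or continuous. The proof is in Appendix~\ref{app:digit}.

\begin{lem}\label{lem:digit}
Let $m=N-M$, and suppose that
\[
\log^2N\le k<m,\qquad \tau^2\ge50kN/m,\qquad 0<\sigma\le1,\qquad \varsigma\ge2\sigma .
\]
Let $\mb z\in\F^N$ have i.i.d.\ $\mathcal D_\tau$ real coordinates, let $\mb g,\mb g'\in\F^N$ be standard normal, and let $\bH,\mb z,\mb g,\mb g'$ be independent. There is a randomized polynomial-time map that sends
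\begin{align*}
\kappa N\text{ samples of }\mathrm{CLWE}(k,\sigma)&\quad\text{to}\quad\big(\bH,\ \bH(\mb z+\varsigma\mb g')\big),\\
\kappa N\text{ null samples}&\quad\text{to}\quad\big(\bH,\ \bH(\tau\mb g+\varsigma\mb g')\big),
\end{align*}
up to a TV distance that is negligible uniformly in the parameters.
\end{lem}

\begin{rem}
As is customary for CLWE, we describe reductions in exact real arithmetic, with running time polynomial in $N$, the bit lengths of the parameters, and the working precision. Given the signal, every real coordinate of $\bH$ and $\mb y$ in our experiments is Gaussian. Its standard deviation is at least $2^{-\mathrm{poly}(N)}$ outside an event of negligible probability. A large enough polynomial precision thus changes the digits read by a given circuit only with negligible probability.
\end{rem}

\subsection{Replacing All Fine Digits}

\begin{defi}\label{def:adm}
Consider any sequence of triples $(N,M,J)$ with $N\to\infty$, $2\le J\le N$, and $m=N-M\ge N^\epsilon$ for a fixed $\epsilon>0$. The level $J$ is \emph{admissible} if
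\[
q_J\ge(N/m)^8\,Q ,
\]
where either $Q=N^\epsilon$ and Assumption~\ref{a:poly} holds, or $Q=(\log N)^{4/\alpha}$ and Assumption~\ref{a:sub} holds.
\end{defi}

For an admissible level we have $J\to\infty$, and $\delta_J:=q_J^{-1/8}$ satisfies $\delta_J=o(m/N)$. The following theorem is proved in Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
Let $J$ be admissible. There are random vectors $\mb u,\mb v\in\F^N$ and $\bar{\mb u}\in\Delta_J\Z^{\kappa N}$, independent of $\bH$ and with i.i.d.\ triples of entries $(u_\ell,v_\ell,\bar u_\ell)$, such that:
\begin{enumerate}
\item the real coordinates of $\mb u$ are i.i.d.\ copies of $U_{\ge J}$;
\item $v_\ell$ is within TV distance $O(\delta_J)$ of the uniform distribution on $[0,w_J]^\kappa$;
\item $\E\|\mb u-\bar{\mb u}\|^2+\E\|\mb v-\bar{\mb u}\|^2=O(Nw_J^2\delta_J^2)$;
\item every efficient test has advantage $o(1)$ between $(\bH,\bH\mb u,\bar{\mb u})$ and $(\bH,\bH\mb v,\bar{\mb u})$.
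\end{enumerate}
\end{thm}

The coarse approximation $\bar{\mb u}$ allows a test to check the output of an estimator. We will use three admissible levels, where $0<\epsilon<1$ and $C_\beta$ is a large enough constant:
\begin{align}
J&=\lceil N^{\epsilon/2}\rceil &&\text{for fixed }\beta>1,\text{ under Assumption~\ref{a:poly}},\label{eq:J1}\\
J&=\lceil C_\beta(\log N)^{4/(\alpha b)}\rceil &&\text{for fixed }\beta>1,\text{ under Assumption~\ref{a:sub}},\label{eq:J2}\\
J&=\lceil\sqrt N\rceil &&\text{for }M\le N-N^\epsilon,\text{ under Assumption~\ref{a:poly}}.\label{eq:J3}
\end{align}

\section{Application 1: Massive MIMO}\label{sec:mimo}

\subsection{System Model}

Let $\F=\C$, and let the entries of $\mb s$ be i.i.d.\ and uniform on $\{\pm1\pm\mathrm i\}$. Fix $0<\eta\le1/4$ and put $\theta=\sum_{j\ge2}j^{b-1}\Delta_j$. The real coordinates of the input noise $\mb e$ are i.i.d.\ copies of
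\begin{align}\label{eq:E}
E=2\eta U+2(1-\eta\theta)B ,
\end{align}
where $B\sim\mathrm{Bernoulli}(\eta)$ is independent of $U$. The noise consists of a small singular term and a rare impulse. It is bounded, and its EVM is $\E[E^2]\le10\eta$.

Write a real coordinate of $\mb s$ as $2W-1$ with $W\in\{0,1\}$. The corresponding coordinate $X$ of $\mb x$ satisfies
\begin{align}\label{eq:X}
\frac{X+1}{2}=(1-\eta\theta)(W+B)+\eta\sum_{j\ge2}\big(Z_j+Wj^{b-1}\big)\Delta_j .
\end{align}
An impulse can mask the bit $W$ in the first term. In the second term, each level $j$ reveals $W$ with probability $1/j$.

\subsection{The Threshold for Error-Free Detection}

\begin{thm}\label{thm:mimo}
Consider QPSK with the input noise \eqref{eq:E} and no measurement noise, and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item For fixed $\beta<a/b$, the IO detector makes no symbol error w.h.p. The same holds for an exhaustive-search detector that reads $O(N^2\log N)$ digits of each input.
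\item For fixed $\beta\le1$, an efficient detector makes no symbol error w.h.p.
\item For fixed $\beta>1$, every efficient detector makes w.h.p.\ at least $N^{1-\epsilon}$ symbol errors under Assumption~\ref{a:poly}, and at least $N(\log N)^{-5/(\alpha b)}$ symbol errors under Assumption~\ref{a:sub}.
\item For any $M\le N-N^\epsilon$, every efficient detector makes w.h.p.\ at least $N^{1/3}$ symbol errors under Assumption~\ref{a:poly}.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:mimo}. By Lemma~\ref{lem:ert}, this system has $\beta^{\max}=1$. Under Assumption~\ref{a:poly}, efficient error-free detection is therefore possible if and only if $\beta\le\beta^{\max}$. This holds although $a/b$ may be arbitrarily large and the EVM arbitrarily small.

\section{Application 2: Compressive Sensing}\label{sec:cs}

\subsection{System Model}

Let $\F=\R$, and let the entries of $\mb x$ be i.i.d.\ with distribution
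\begin{align}\label{eq:prior}
(1-\rho)\delta_0+\rho\mu,\qquad 0<\rho\le1 .
\end{align}
The task is to recover $\mb x$ itself from $\mb y=\bH\mb x$. The prior is supported in $[0,1]$ and has information dimension $d=\rho b/a$.

\subsection{The Information Dimension Is Not Reached Efficiently}

\begin{thm}\label{thm:cs}
Consider the prior \eqref{eq:prior} and no measurement noise, and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item For a fixed rate $M/N>d$ and any $P\ge\log_2N$, exhaustive search on $O(P)$ digits of each input gives $\|\hat{\mb x}-\mb x\|\le2^{-P}$ w.h.p.
\item For a fixed rate $M/N<\rho$, every efficient estimator satisfies w.h.p.
\[
\frac1N\|\hat{\mb x}-\mb x\|^2\ge
\begin{cases}
\exp(-N^\epsilon)&\text{under Assumption~\ref{a:poly}},\\[2pt]
\exp\big(-(\log N)^{5/(\alpha b)}\big)&\text{under Assumption~\ref{a:sub}}.
\end{cases}
\]
\item For $\rho=1$ and any $M\le N-N^\epsilon$, every efficient estimator satisfies $\frac1N\|\hat{\mb x}-\mb x\|^2\ge\exp(-N^{2/3})$ w.h.p.\ under Assumption~\ref{a:poly}.
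\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:cs}. For $\rho=1$, matrix inversion gives efficient exact recovery from $N$ measurements, and Part~3 shows that not even $N^\epsilon$ of them can be saved. The threshold for efficient algorithms again equals the ERT.

Under Assumption~\ref{a:sub} and for $b>5/\alpha$, the gap already appears at logarithmic precision. At any rate between $d$ and $\rho$, exhaustive search attains any prescribed inverse-polynomial MSE from $O(\log N)$ digits, while every efficient estimator has an MSE of at least $N^{-o(1)}$.

\section{Conclusion}\label{sec:conc}

Assuming that CLWE is hard, we have exhibited fixed systems in which the ERT of AMPI is the recovery threshold of all efficient algorithms, while exhaustive search succeeds at arbitrarily larger system ratios. The distributions are singular and were designed for this purpose. We make no claim for Gaussian input noise or for Bernoulli--Gaussian signals. State evolution also predicts an error floor that does not depend on $N$, whereas our lower bounds decay with $N$. Proving such a floor for all efficient algorithms remains open.

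\appendices

\section{Proof of Lemma~\ref{lem:ert}}\label{app:ert}

By \eqref{eq:tail}, $\lfloor U/\Delta_j\rfloor$ is a one-to-one function of $(Z_2,\dots,Z_j)$, so its entropy is $b\log j!$. For the mixture, the corresponding entropy is within $\log2$ of $\rho b\log j!$. The first claim follows because $\log(1/\Delta_j)=a\log j!$ and $\log(j+1)!/\log j!\to1$.

For the second claim it suffices to treat one real coordinate. Using the observation as the estimate gives $\Psi(\sigma^2)\le\sigma^2$. Now let $\sigma=\eta\Delta_j\sqrt q$ with $q=q_j$, and reveal $S$ and all digits other than $Z_j$. This cannot increase the minimum MSE.

After rescaling, we observe $Y=Z_j+\sqrt q\,G$ with $G\sim\mathcal N(0,1)$. With probability tending to one as $j\to\infty$, $Y$ lies in $[q^{3/4},q-q^{3/4}]$. The posterior is proportional to $\exp(-(z-Y)^2/(2q))$ on $\{0,\dots,q-1\}$. By Riemann sums, its variance is $(1+o(1))q$ uniformly for such $Y$.

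Hence $\Psi(\sigma^2)/\sigma^2\to1$ along a sequence $\sigma\to0$, and $\beta^{\max}=1$. For $\beta>1$, choose $0<\sigma_*\le\sigma_1$ with $\beta\Psi(\sigma_*^2)\ge\sigma_*^2$. Since $\Psi$ is nondecreasing, induction gives $\sigma_t\ge\sigma_*$ for all $t$.

\section{Proof of Lemma~\ref{lem:search}}\label{app:search}

Let $\zeta=(1-\beta d')/2$, and let $K$ be the smallest level with $\Delta_K^\zeta\le4^{-P}$. Then $\Delta_K^\zeta\le N^{-2}$ and $\log(1/\Delta_K)=O(P)$. Inputs of accuracy $2^{-CP}$ thus determine every residual $\|\mb y-\bH\mb x'\|$, $\mb x'\in\mathcal X_K$, to within $\Delta_K$. The estimator outputs any $\mb x'$ whose computed residual is at most $N\Delta_K$.

We have $\|\bH\|=O(1)$ except with probability $e^{-\Omega(N)}$. In that case any point within distance $\sqrt N\Delta_K$ of $\mb x$ passes the test for large $N$. Every point that passes satisfies $\|\bH(\mb x-\mb x')\|\le2N\Delta_K$.

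For fixed $\mb z\ne\mb0$, the variable $\kappa M\|\bH\mb z\|^2/\|\mb z\|^2$ is $\chi^2_{\kappa M}$, so $\Prob(\|\bH\mb z\|\le r\|\mb z\|)\le(2r)^{\kappa M}$. By the union bound, a point with $\|\mb x-\mb x'\|>\Delta_K^\zeta$ passes with probability at most
\[
16^N\Delta_K^{-\kappa d'N}\big(4N\Delta_K^{1-\zeta}\big)^{\kappa M}
=16^N\big(4N\Delta_K^{\zeta}\big)^{\kappa M}\le16^N(4/N)^{\kappa M}=e^{-\Omega(N)} .
\]
Since $\Delta_K^\zeta\le2^{-P}$, the lemma follows.

\section{Proof of Lemma~\ref{lem:digit}}\label{app:digit}

Put $D=\kappa N$. We place the CLWE matrix in the kernel of $\bH$, so that $\bH$ removes the unknown secret.

\subsection{A Gaussian Secret in Dimension $m$}

Draw $R^2\sim(2k/m)\chi^2_m$. Then $R^2\ge k$ except with probability $e^{-m/16}$. Append $m-k\ge1$ fresh $\mathcal N(0,1)$ coordinates to each sample vector $\mb g_i$, and add $\sqrt{R^2-k}$ times the first new coordinate to $\phi_i$ modulo one. Then apply one Haar orthogonal matrix to all the sample vectors.

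Null samples remain null. CLWE samples now have a secret of norm $R$ and uniform direction, independent of the sample vectors. Up to negligible TV distance, this secret is $\bm\xi\sim\mathcal N(\mb0,(2k/m)\mb I_m)$.

Let $\mb G\in\R^{D\times m}$ have the new sample vectors as rows. In the CLWE case, $\bm\phi=\mb t\bmod1$, where, given $\mb G$,
\[
\mb t=\mb G\bm\xi+\sigma\bm\varepsilon\sim\mathcal N(\mb0,\mb S),\qquad \mb S=\frac{2k}{m}\mb G\mb G^\T+\sigma^2\mb I_D .
\]
Except with probability $e^{-N/2}$, we have $\|\mb G\|^2\le(\sqrt D+\sqrt m+\sqrt N)^2\le12N$. We assume this from now on. Then $\|\mb S\|\le25kN/m\le\tau^2/2$, and therefore
\begin{align}\label{eq:Sigma}
\bm\Sigma:=\tau^2\mb I_D-\mb S\succeq25k\,\mb I_D .
\end{align}

\subsection{The System Matrix}

The columns of $\mb G$, viewed in $\F^N$, span over $\F$ a uniformly distributed subspace $V$ of dimension $m$. Draw a fresh Gaussian system matrix $\bH_0$. Draw $\mb Q$ uniformly among the orthogonal or unitary matrices that map $V$ onto $\ker\bH_0$, and set $\bH=\bH_0\mb Q$.

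Because $V$ is uniform, $\mb Q$ is Haar distributed given $\bH_0$. Thus $\bH$ has the required Gaussian distribution. As a real linear map it satisfies $\bH\mb G=\mb0$, so
\begin{align}\label{eq:HS}
\bH\mb S=\sigma^2\bH .
\end{align}

\subsection{The Measurements}

Let $f_{\bm\Sigma}$ be the density of $\mathcal N(\mb0,\bm\Sigma)$. Draw $\mb p$ from the coset $\Z^D+\bm\phi$ with mass proportional to $f_{\bm\Sigma}(\mb p)$. By \cite[Thm.~4.1]{GPV}, a discrete Gaussian with any center can be sampled in polynomial time, up to negligible TV distance, if its width is $\omega(\sqrt{\log D})$ times the length of the longest Gram--Schmidt vector of a given lattice basis. This applies to the basis $\bm\Sigma^{-1/2}$ and unit width, by \eqref{eq:Sigma} and $k\ge\log^2N$.

Let $\lambda=1-\sigma^2/\tau^2\ge1/2$, and let $\mb g''$ be a fresh standard normal vector. The map outputs $\bH$ and
\begin{align}\label{eq:out}
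\mb y=\lambda^{-1}\bH\mb p+\sqrt{\varsigma^2-\sigma^2/\lambda}\;\bH\mb g'' .
\end{align}

We analyze the output conditionally on $(\mb G,\bH)$. Poisson summation and \eqref{eq:Sigma} give, for every $\bm\phi$,
\begin{align}\label{eq:poisson}
\Big|\sum_{\mb z\in\Z^D}f_{\bm\Sigma}(\mb z+\bm\phi)-1\Big|
\le\sum_{\bm\omega\in\Z^D\setminus\{\mb0\}}e^{-2\pi^2\bm\omega^\T\bm\Sigma\bm\omega}
\le(1+3e^{-k})^D-1 ,
\end{align}
which is negligible.

\emph{Null samples.} Here $\bm\phi$ is uniform. By \eqref{eq:poisson}, $\mb p\sim\mathcal N(\mb0,\bm\Sigma)$ up to negligible TV distance. By \eqref{eq:HS}, $\bH\bm\Sigma\bH^\T=\lambda\tau^2\bH\bH^\T$. Hence \eqref{eq:out} is a centered Gaussian vector with covariance
\[
\big(\tau^2/\lambda+\varsigma^2-\sigma^2/\lambda\big)\bH\bH^\T=(\tau^2+\varsigma^2)\bH\bH^\T ,
\]
as claimed.

\emph{CLWE samples.} Here $\mb z=\mb p-\mb t$ lies in $\Z^D$. By \eqref{eq:poisson}, the joint density of $(\mb z,\mb t)$ on $\Z^D\times\R^D$ equals, up to a negligible relative error,
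\[
f_{\mb S}(\mb t)\,f_{\bm\Sigma}(\mb z+\mb t)
=f_{\tau^2\mb I}(\mb z)\;f_{\mb S-\mb S^2/\tau^2}\big(\mb t+\mb S\mb z/\tau^2\big).
\]
This identity is the Gaussian conditioning formula, using $\mb S+\bm\Sigma=\tau^2\mb I$.

Up to negligible TV distance, $\mb z$ therefore has i.i.d.\ $\mathcal D_\tau$ coordinates, whatever the value of $(\mb G,\bH)$. Given $\mb z$, the vector $\mb t$ is Gaussian with mean $-\mb S\mb z/\tau^2$ and covariance $\mb S-\mb S^2/\tau^2$. By \eqref{eq:HS}, $\bH\mb p=\bH(\mb z+\mb t)$ is then Gaussian with mean $\lambda\bH\mb z$ and covariance $\lambda\sigma^2\bH\bH^\T$. So \eqref{eq:out} is Gaussian with mean $\bH\mb z$ and covariance $\varsigma^2\bH\bH^\T$, which is the conditional distribution of $\bH(\mb z+\varsigma\mb g')$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Splitting the Digits}

Let $\tau_j=q_j^{1/2}$ and $L_j=\lfloor q_j^{3/4}\rfloor$. Independently for each entry $\ell$ and each level $j\ge J$, we draw the following variables.
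\begin{itemize}
\item An offset $z_{\ell j}\in\Z^\kappa$, whose coordinates are i.i.d.\ $\mathcal D_{\tau_j}$ conditioned on $[-L_j,L_j]$.
\item An independent standard normal $g_{\ell j}\in\R^\kappa$.
\item An independent pair consisting of a flag $F_{\ell j}\in\{0,1\}$ and a center $c_{\ell j}\in\Z^\kappa$. We take $\Prob(F_{\ell j}=1)=(1-2L_j/q_j)^\kappa$. Given $F_{\ell j}=1$, the center is uniform on $\{L_j,\dots,q_j-1-L_j\}^\kappa$.
\end{itemize}
For every $z$, the probability that $F_{\ell j}=1$ and $c_{\ell j}+z_{\ell j}=z$ is at most $q_j^{-\kappa}$, and it is zero outside $\{0,\dots,q_j-1\}^\kappa$. We can thus choose the distribution of the center given $F_{\ell j}=0$ so that $c_{\ell j}+F_{\ell j}z_{\ell j}$ is exactly uniform on this set. Then
\[
u_\ell=\sum_{j\ge J}\Delta_j\,(c_{\ell j}+F_{\ell j}z_{\ell j})
\]
satisfies Part~1.

Let $I_{\ell j}=\prod_{i\ge j}F_{\ell i}$ and $T_j=\{\ell:I_{\ell j}=1\}$, so that $T_J\subseteq T_{J+1}\subseteq\cdots$. Since $b\ge16$,
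\begin{align}\label{eq:loss}
\Prob(I_{\ell J}=0)\le4\sum_{j\ge J}j^{-b/4}\le4\delta_J\sum_{j\ge2}j^{-2}\le3\delta_J .
\end{align}
The number of entries outside $T_J$ is binomial with mean $o(m)$. For large $N$, we therefore have $|T_J|\ge N-m/2$ except with probability $2^{-m/2}$.

For $K\ge J$, define the hybrid vector $\mb u^{(K)}$ by
\[
u^{(K)}_\ell=u_\ell+\sum_{j\ge K}\Delta_jI_{\ell j}\,(\tau_jg_{\ell j}-z_{\ell j}).
\]
It has a Gaussian offset in place of the discrete one at every level $j\ge K$ and every entry in $T_j$. We set $\mb v=\mb u^{(J)}$ and $\bar u_\ell=\Delta_Jc_{\ell J}$.

\subsection{Proof of Parts 2 and 3}

Write $q,\tau,L$ for $q_J,\tau_J,L_J$. Given all flags, a real coordinate of a digit at level $j$ has root mean square at most $2q_j$, whether or not it has been replaced. By \eqref{eq:tail}, the levels $j>J$ together contribute a term of root mean square at most $\Delta_J/4$. Each real coordinate of $\mb u-\bar{\mb u}$ and of $\mb v-\bar{\mb u}$ thus has root mean square $O(L\Delta_J)=O(w_Jq^{-1/4})$. This proves Part~3.

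For Part~2, condition on $I_{\ell J}=1$. Then $v_\ell/\Delta_J=c_{\ell J}+\tau g_{\ell J}+R$, where the contribution $R$ of the finer levels is independent of the first two terms. By Poisson summation, the density of $c_{\ell J}+\tau g_{\ell J}$ is at most
\[
\Big(\frac{1+3e^{-q}}{q-2L}\Big)^{\kappa}=\big(1+O(q^{-1/4})\big)\,q^{-\kappa},
\]
and adding $R$ preserves this bound. By Markov's inequality, the sum leaves $[0,q]^\kappa$ with probability at most $\kappa(\tau+1)/L=O(q^{-1/4})$. Its TV distance from the uniform distribution on $[0,q]^\kappa$ is therefore $O(q^{-1/4})$. Together with \eqref{eq:loss}, this proves Part~2.

\subsection{Proof of Part 4: The Start of the Induction}

Fix an efficient test. Suppose that it reads at most $P$ digits of each input after the binary point, and put $K=4P+N^2$. This number is polynomial in $N$. Let $p_j$ be the acceptance probability on $(\bH,\bH\mb u^{(j)},\bar{\mb u})$, and let $p_\infty$ be that on $(\bH,\bH\mb u,\bar{\mb u})$. We must show that $p_J-p_\infty\to0$.

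Each real coordinate of $\mb u^{(K)}-\mb u$ has root mean square $O(w_K)\le2^{-K}$. Hence w.h.p.\ every real coordinate of $\bH(\mb u^{(K)}-\mb u)$ is at most $2^{-K/2}$ in absolute value.

Also $\|\mb u\|\ge\Delta_J$ w.h.p. Given such a $\mb u$, each real coordinate of $\bH\mb u$ is Gaussian with standard deviation at least $\Delta_J/\sqrt{2N}=2^{-O(N\log N)}$, because $J\le N$. The probability that one of them lies within $2^{-K/2}$ of a multiple of $2^{-P}$ is
\[
O\Big(N\,2^{-K/2}\big(2^{P}+2^{O(N\log N)}\big)\Big)=o(1).
\]
Outside these events, the test reads the same digits in both experiments. So $p_K-p_\infty\to0$.

\subsection{Proof of Part 4: From Level $j+1$ to Level $j$}

Let $J\le j<K$ and $T=T_j$. Condition on all digit variables except $z_{\ell j}$, $g_{\ell j}$, and $g_{\ell,j+1}$ for $\ell\in T$. Collect these three families in vectors $\mb z,\mb g,\mb g'$ supported on $T$. The conditioning fixes $T$ and $\bar{\mb u}$.

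Since $T\subseteq T_{j+1}$, both hybrids contain the Gaussian offset of level $j+1$ at every entry of $T$. For a fixed vector $\mb r$, we thus have
\begin{align}\label{eq:hybrid}
\mb u^{(j+1)}=\mb r+\Delta_j(\mb z+\varsigma\mb g'),\qquad
\mb u^{(j)}=\mb r+\Delta_j(\tau_j\mb g+\varsigma\mb g'),
\end{align}
where $\varsigma=\tau_{j+1}\Delta_{j+1}/\Delta_j\ge(j+1)^{-a}$.

At negligible cost we may assume that $m'=|T|-M\ge m/2$ and $\|\mb r\|\le N$. We may also remove the truncation of $\mb z$. Indeed, $\mathcal D_{\tau_j}$ has mass at most $2\exp(-L_j^2/(2\tau_j^2))\le2\exp(-q_j^{1/2}/3)$ outside $[-L_j,L_j]$, and $q_j^{1/2}\ge\log^2N$.

We apply Lemma~\ref{lem:digit} to the $M\times|T|$ submatrix $\bH_T$, with
\[
k=\min\big\{\lfloor q_j^{1/2}\rfloor,\lfloor m/4\rfloor\big\},\qquad \tau=\tau_j,\qquad \sigma=k^{-A}.
\]
Its hypotheses hold for large $N$, uniformly in $j$:
\begin{itemize}
\item We have $\log^2N\le k<m'$, because $q_j\ge Q$ and $m\ge N^\epsilon$.
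\item Admissibility gives $q_j^{1/2}\ge100N/m$, so $\tau_j^2\ge100kN/m\ge50k|T|/m'$.
\item We have $k\ge\min\{j^8,\lfloor N^\epsilon/4\rfloor\}$, and $j<K$ is polynomially bounded in $N$. So $2k^{-A}\le(j+1)^{-a}\le\varsigma$ for every large enough constant $A$.
\end{itemize}

Given CLWE or null samples, the lemma produces a pair $(\bH_T,\mb y')$. We draw the remaining columns of $\bH$ and run the test on $(\bH,\ \bH\mb r+\Delta_j\mb y',\ \bar{\mb u})$. By \eqref{eq:hybrid}, CLWE samples yield hybrid $j+1$ and null samples yield hybrid $j$. By averaging, some value of $(T,\mb r,\bar{\mb u})$ gives an advantage of at least $|p_{j+1}-p_j|$ minus a negligible term. We build this value into the circuit.

For large $N$, the resulting circuit has size at most $N^{C}$, where $C$ depends on the test but not on $j$ or $A$. Under Assumption~\ref{a:poly}, we have $k\ge N^{\epsilon/3}$, and we choose $A$ so large that $k^A\ge\max\{N^C,NK\}$. Under Assumption~\ref{a:sub}, we have $k^\alpha\ge\log^2N-1$, so $2^{k^\alpha}$ exceeds every polynomial in $N$. In both cases the advantage is at most $1/(NK)$.

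Summing over $J\le j<K$ bounds $|p_J-p_K|$ by $1/N$ plus a negligible term. This proves Part~4.

\section{Proof of Theorem~\ref{thm:mimo}}\label{app:mimo}

\subsection{Proof of Parts 1 and 2}

In \eqref{eq:X}, the second term lies in $[0,\eta]$, and $1-\eta\theta\ge3/4$. The digits $Z_j+Wj^{b-1}$ are smaller than $2q_j\le j^a$. By \eqref{eq:tail}, the levels beyond $K_0=N^2$ contribute at most $\Delta_{K_0}/4$ to the sum. An approximation of $X$ to within $\eta\Delta_{K_0}/8$ therefore yields, by rounding, first $W+B$ and then all digits up to level $K_0$.

A digit below $j^{b-1}$ shows that $W=0$, and a digit of at least $j^b$ shows that $W=1$. For either value of $W$, no level up to $K_0$ reveals it with probability
\[
\prod_{j=2}^{K_0}(1-1/j)=N^{-2}.
\]
So the expected number of unrevealed bits is $2/N$. It remains to compute $\mb x$ to accuracy $2^{-P}$ with $P=O(N^2\log N)$.

For $\beta<a/b$, apply Lemma~\ref{lem:search} with $d'=b/a$. Let $\mathcal X_K$ contain the vectors obtained from all choices of symbols, impulses, and digits $Z_2,\dots,Z_K$. It has at most $16^N(K!)^{2bN}$ points, and $\mb x$ is always within distance $\sqrt N\Delta_K$ of it. The expected number of symbol errors is at most $2/N+Ne^{-\Omega(N)}$, which tends to zero. The IO detector minimizes this expectation, so it is also error-free w.h.p.

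For $\beta\le1$, the smallest singular value of $\bH$ is at least $N^{-2}$ w.h.p. Zero forcing then gives the required accuracy in polynomial time.

\subsection{Proof of Parts 3 and 4}

Let $J$ be admissible. We show that every efficient detector makes at least $\eta N/(8J)$ errors w.h.p. The claims then follow from \eqref{eq:J1}--\eqref{eq:J3}.

Consider the following test on $(\bH,\bH\mb u)$. It draws the symbols, the impulses, and the digits below level $J$. It forms $\mb y$ by adding their contribution to $2\eta\bH\mb u$, runs the detector, and accepts if there are fewer than $\eta N/(8J)$ errors. By Theorem~\ref{thm:main}, it suffices to prove the bound with $\mb v$ in place of $\mb u$.

Define the overlap of two distributions as one minus their TV distance. The overlap of product distributions is at least the product of the overlaps, and applying a function cannot decrease it. Fix the imaginary part of $s_\ell$, and compare the two values of the bit $W$ of its real part. As in \eqref{eq:X}, $x_\ell$ depends on $W$ only through the following variables, which are independent given $W$:
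\begin{itemize}
\item $W+B$, with overlap $\eta$;
\item $Z_j+Wj^{b-1}$ for $2\le j<J$, with overlap $1-1/j$;
\item $v_\ell+W\sum_{j\ge J}w_j/j$, with overlap $1-o(1)$, by Part~2 of Theorem~\ref{thm:main} and because the shift is at most $2w_J/J$.
\end{itemize}
The two distributions of $x_\ell$ thus have overlap at least $\omega=\eta/(2J)$ for large $N$.

We may therefore generate the entries as follows. Each entry is independently marked as erased with probability $\omega$, and an erased $x_\ell$ is drawn from a distribution that does not depend on $W$. Given $\bH$, $\mb x$, and the marks, the erased bits are independent and uniform. For any detector, the number of erased bits decided wrongly is binomial with parameters $N$ and $\omega/2$. Since $N/J\to\infty$, it is at least $\omega N/4=\eta N/(8J)$ w.h.p.

\section{Proof of Theorem~\ref{thm:cs}}\label{app:cs}

\subsection{Proof of Part 1}

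Choose $\rho'>\rho$ with $d'=\rho'b/a<M/N$. Let $\mathcal X_K$ consist of the vectors with at most $\rho'N$ nonzero entries, each a possible value of $U_{<K+1}$. Then $|\mathcal X_K|\le2^N\Delta_K^{-d'N}$. W.h.p.\ the support of $\mb x$ has at most $\rho'N$ elements, and then $\mb x$ is within distance $\sqrt N\Delta_K$ of $\mathcal X_K$ for every $K$. The claim follows from Lemma~\ref{lem:search}.

\subsection{Proof of Parts 2 and 3}

We first show that a nearly uniform vector cannot be estimated accurately.

\begin{lem}\label{lem:vol}
Let $m=N-M\to\infty$. Let $\mb v\in\R^N$ be independent of $\bH$, with i.i.d.\ entries at TV distance $\delta=o(m/N)$ from the uniform distribution on $[0,1]$. Then every estimator based on $(\bH,\bH\mb v)$ has error greater than $r=m/(40\sqrt N)$ w.h.p.
\end{lem}

\begin{proof}
Write the distribution of an entry as $(1-\delta)\nu+\delta\nu'$, where $\nu$ is supported in $[0,1]$ and has density at most $1/(1-\delta)$. W.h.p.\ at most $m/2$ entries are drawn from $\nu'$. Condition on their positions and values, on $\bH$, and on the randomness of the estimator.

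The remaining $N'$ entries have joint density at most $(1-\delta)^{-N}=e^{o(m)}$ on $[0,1]^{N'}$. The kernel of the corresponding submatrix of $\bH$ contains a subspace $V$ of dimension $p=\lceil m/2\rceil$, and the estimate is constant on each coset of $V$.

The projection of the cube onto $V^\perp$ is a zonotope. Its volume is the sum of the absolute values of the maximal minors of an orthonormal basis of $V^\perp$. By the Cauchy--Schwarz inequality and the Cauchy--Binet formula, this is at most $\binom{N'}{p}^{1/2}\le(eN/p)^{p/2}$. On each coset, the points with error at most $r$ lie in a $p$-dimensional ball of radius $r$, whose volume is at most $(2\pi er^2/p)^{p/2}$. The probability of an error of at most $r$ is therefore bounded by
\[
e^{o(m)}\Big(\frac{2\pi e^2Nr^2}{p^2}\Big)^{p/2}\le e^{o(m)}\Big(\frac{8\pi e^2}{1600}\Big)^{p/2}\le e^{o(m)}2^{-p}\to0 .\qedhere
\]
\end{proof}

Now let $\rho=1$, let $J$ be admissible, and put $R=w_Jm/\sqrt N$. Given an efficient estimator, define a test on $(\bH,\bH\mb u,\bar{\mb u})$ as follows. Draw a vector $\mb u_{<J}$ of i.i.d.\ copies of $U_{<J}$, and run the estimator on $\bH\mb u_{<J}+\bH\mb u$. Set $\hat{\mb u}=\hat{\mb x}-\mb u_{<J}$, and accept if $\|\hat{\mb u}-\bar{\mb u}\|\le R/50$.

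By Part~3 of Theorem~\ref{thm:main}, both $\|\mb u-\bar{\mb u}\|$ and $\|\mb v-\bar{\mb u}\|$ are $o(R)$ w.h.p. With $\mb v$ in place of $\mb u$, acceptance thus implies $\|\hat{\mb u}-\mb v\|\le R/40$, outside an event of vanishing probability. The estimator does not see $\bar{\mb u}$, so Lemma~\ref{lem:vol}, applied to $\mb v/w_J$, shows that the acceptance probability tends to zero.

By Part~4 of Theorem~\ref{thm:main}, the acceptance probability also tends to zero with $\mb u$. Hence $\|\hat{\mb x}-\mb x\|>R/100$ w.h.p. Since $w_J\ge J^{-aJ}$, we obtain w.h.p.
\begin{align}\label{eq:floor}
\frac1N\|\hat{\mb x}-\mb x\|^2\ge\Big(\frac{m}{100N}\Big)^2\exp(-2aJ\log J).
\end{align}
Inserting \eqref{eq:J1}--\eqref{eq:J3} proves Parts~2 and~3 for $\rho=1$.

For $\rho<1$, reveal the support of $\mb x$. W.h.p.\ it has $N'=(\rho+o(1))N$ elements. Conditionally on the support, we have the case $\rho=1$ with $N'$ columns, and $N'/M$ is bounded away from one. Theorem~\ref{thm:main} holds along arbitrary sequences of dimensions and for non-uniform circuits, so \eqref{eq:floor} with $N'$ in place of $N$ holds uniformly over these supports. This changes only constant factors, and Part~2 follows.

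\end{document}
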